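# Recovering Euclidean Geometry from Unweighted Nearest-Neighbor Graphs of Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—An estimator is proposed that recovers $n$ random points in $\mathbb R^d$, $d\ge2$, and their sampling density from the directed, unweighted $K$-nearest-neighbor ($K$-NN) graph alone. Existing guarantees require $K\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. The proposed virtual ruler (VR) estimator requires only that $K$ and $n/K$ exceed a fixed power of $\log n$. It runs in polynomial time and locates all points, up to a similarity, with uniformly vanishing error. The estimator reads the asymmetry of the graph at the midpoints of long, nearly straight chains of vertices, where a reversal symmetry cancels the bias caused by the unknown geometry. It is also shown that no estimator succeeds when $K\le c\log n$. The number of neighbors needed for recovery is therefore polylogarithmic.

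**Index Terms**—Nearest-neighbor graph, local ordinal embedding, metric recovery, density estimation, Poisson process.

## I. Introduction

Nearest-neighbor graphs are the input to many methods for clustering, manifold learning and semi-supervised learning. Often the adjacency relation is all that is known, so a basic question is whether it determines the geometry of the data. Every vertex has the same out-degree, which hides the sampling density $p$. As a result, shortest paths estimate a metric distorted by the factor $p^{1/d}$ [1], and Euclidean distances can be recovered only after $p$ has been estimated.

Several solutions are available for large $K$. Von Luxburg and Alamgir [2] proposed to integrate local estimates of $\nabla\log p$ along shortest paths. Terada and von Luxburg [3] used this approach for local ordinal embedding on smooth convex domains, under the condition
$$K\gg n^{2/(d+2)}(\log n)^{d/(d+2)}.\tag{1}$$
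Hashimoto, Sun and Jaakkola [4] proved consistency under (1) by means of random walks. Arias-Castro [5] allowed all distance comparisons among neighbors as additional data and obtained the condition $K\gg\sqrt{n\log n}$. Much sparser graphs can be handled when all vertices share one connection radius [6], but in that model there is no hidden scale to estimate. The experiments in [4] show good recovery with degree as low as $\log n$. Whether recovery from such sparse graphs is possible was left open. To our knowledge, no consistent estimator was known for any $K=n^{o(1)}$.

In this work, we show that polylogarithmic $K$ suffices in every dimension $d\ge2$. Several components of the estimator are standard. Common-neighbor counts give local distances, as in [7]. Edge asymmetry gives the density gradient, as in [2], and reweighted shortest paths give long distances, as in [4], [8]. The new component is a measurement of the asymmetry whose bias is smaller than the signal, although the signal is polynomially small and the local geometry is known only to polylogarithmic precision. Its analysis is a one-dimensional cluster expansion, related in spirit to the regeneration method of Comets and Zeitouni [9].

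## II. Graph Model and Recovery Error

### A. Nearest-Neighbor Graph Model

Fix $d\ge2$. Let $\Omega\subset\mathbb R^d$ be compact and convex, with nonempty interior and $C^2$ boundary. Let $p$ be a probability density that is positive on $\Omega$ and has a Lipschitz gradient there, and put $\psi=\log p$. The points $x_1,\dots,x_n$ are drawn independently from $p$.

For each vertex $a$, we observe the unordered set $N(a)$ of labels of its $K$ nearest other points. The estimator knows $d$, but not $\Omega$ or $p$. In the analysis, a vertex is identified with its position.

Let $\omega$ be the volume of the unit ball, and define
$$s=\Big(\frac{K}{n\omega}\Big)^{1/d},\qquad R(x)=s\,p(x)^{-1/d}.$$
Thus $R(x)$ is the typical radius of a neighborhood at $x$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $d,\Omega,p$, and $n$ is assumed large.

### B. Recovery Error and Edge Asymmetry

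The graph is invariant under similarities, so the error of an estimate is measured by
$$\mathcal E(\hat x)=\inf_{T\text{ similarity}}\ \max_i|T(\hat x_i)-x_i|.$$
For the same reason, the density is estimated up to a constant factor. The information on the density is carried by the *asymmetry*
$$\xi(a,b)=\mathbf 1\{b\in N(a)\}-\mathbf 1\{a\in N(b)\}.$$
Averaged over nearby pairs with a given direction, $\xi$ has mean of order $s$. Its noise within one neighborhood is of order $K^{-1/2}$. Up to logarithms, (1) says that the mean exceeds this noise.

For smaller $K$, many neighborhoods must be averaged. The directions of the pairs must then be estimated from the same graph, and their errors are correlated with $\xi$. Averaging does not remove the resulting bias, and the construction below is designed to cancel it.

## III. Proposed VR Estimator

All parameters are determined by
$$\tau=\min\{K,n/K\}^{-1/(40d^2)},\qquad L=\lceil1/\tau\rceil,\quad \sigma=\tau^3,\quad \rho=\tau^5,\quad \eta=\tau^7.$$
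Ties are broken by independent uniform marks attached to the vertices. If a step is undefined, the output is arbitrary.

**Step 1 (local distances).** Let $h(t)$, $0\le t\le2$, be the fraction of a unit ball covered by a unit ball whose center is at distance $t$. Put
$$\ell(a,b)=h^{-1}\big(|N(a)\cap N(b)|/K\big).$$
Join $a$ and $b$ by a *short edge* of cost $s(\ell(a,b)+\eta)$ whenever $\ell(a,b)\le1/10$. Let $D$ be the resulting shortest-path distance. The shortest paths from a vertex are those produced by Dijkstra's algorithm.

**Step 2 (boundary and landmarks).** Flag $a$ if $\xi(a,b)=1$ for more than $\tau K$ vertices $b$. The *hop distance* is the distance in the $K$-NN graph with directions ignored. Let $\beta(a)$ be $s$ times the hop distance from $a$ to the flagged set. The first $\lceil\tau^{-6d-1}\rceil$ vertices are *landmarks*. A landmark is *deep* if $\beta\ge\tau^2$, and *central* if $\beta\ge\tau$.

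**Step 3 (virtual rulers).** Define
$$f(t)=100\,(0.1-|t-0.5|)_+,\qquad F(t)=\frac{f(t)}{Kd\,t^{d-1}},\qquad g(u)=g_0\Big(1-\frac{|1-u|}{\sigma^2}\Big)_+.$$
Here $g_0\asymp\sigma^{1-d}$ is chosen so that $g(\langle\theta,\theta'\rangle)$ has mean one when $\theta$ is a unit vector and $\theta'$ is uniform on the sphere. The function $f$ is a probability density on $[0.4,0.6]$. Put
$$\kappa=\frac1d\int f(t)f(1-t)\,dt=\frac{20}{3d}.$$

Let $z,z'$ be deep landmarks with $\rho\le D(z,z')\le2\rho$; we call them *linked*. Let $V=V(z,z')$ consist of the vertices $v$ such that

- $3\rho\le D(z,v)\le4\rho$, and
- the shortest path from $z$ to $v$ contains a vertex $w$ with $D(z',w)\le\tau^2\rho$.

For $v\in V$, walk back along this path to the first vertex $v^-$ with $D(v^-,v)\ge0.4s$. Set $a_{-1}=v^-$ and $a_0=v$, and sum over all sequences of $2L$ further vertices:
$$Y_v=\sum_{a_1,\dots,a_{2L}}\xi(a_{L-1},a_{L+1})\prod_{j=1}^{2L}F\big(\ell(a_{j-1},a_j)\big)\prod_{j=0}^{2L-1}g(\hat c_j),\tag{2}$$
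where
$$\hat c_j=\frac{\ell(a_{j-1},a_{j+1})^2-\ell(a_{j-1},a_j)^2-\ell(a_j,a_{j+1})^2}{2\,\ell(a_{j-1},a_j)\,\ell(a_j,a_{j+1})}$$
estimates the cosine of the turning angle. A factor involving division by zero is set to zero.

Each contributing sequence is a *virtual ruler*: its marks are almost collinear and about half a neighborhood radius apart. The asymmetry is read at its midpoint. The second half of the ruler makes the weights symmetric about that point.

**Step 4 (density).** For linked landmarks, put
$$G(z,z')=\frac{D(z,z')}{\kappa s|V|}\sum_{v\in V}Y_v.\tag{3}$$
Let $z_0$ be the landmark with the largest $\beta$. Retain the landmarks within $1/(\tau\rho)$ links of $z_0$. Define $\hat\psi(z)$ by summing $G$ along a path with fewest links from $z_0$ to $z$. For each vertex $i$, let $z(i)$ be a central landmark nearest to it in hop distance. Output $\hat p_i=\exp\hat\psi(z(i))$.

**Step 5 (coordinates).** Give each link between retained landmarks the length
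$$D(z,z')\exp\Big(-\frac{\hat\psi(z)+\hat\psi(z')}{2d}\Big),$$
and let $\Delta$ be the resulting shortest-path distance. Put
$$\Gamma_o(z,z')=\tfrac12\big(\Delta(o,z)^2+\Delta(o,z')^2-\Delta(z,z')^2\big).$$
Choose central landmarks $o,o_1,\dots,o_d$ that maximize the least eigenvalue of $A=[\Gamma_o(o_j,o_k)]_{j,k}$. Output
$$\hat x_i=A^{-1/2}\big[\Gamma_o(o_j,z(i))\big]_{j=1}^d.$$

Every factor in (2) involves at most three consecutive vertices. Hence (2) can be evaluated by dynamic programming over ordered pairs, and the estimator uses polynomially many real operations.

## IV. Analysis of the VR Estimator

### A. Achievable Error

**Theorem 1.** *Suppose that*
$$(\log n)^{40d^2}\le K\le n/(\log n)^{40d^2}.\tag{4}$$
*With probability at least $1-C\tau$, the VR estimator satisfies*
$$\mathcal E(\hat x)\le C\tau,\qquad \max_i\Big|\log\hat p_i-\log\frac{p(x_i)}{p(z_0)}\Big|\le C\tau.$$

Under (4), we have $\tau\le1/\log n$. The estimator is therefore consistent throughout this range, whereas (1) requires polynomial degree.

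The analysis uses two more parameters, $\varepsilon=\tau^{15d}$ and $\delta=\tau^{15d-7}$. Since $d\ge2$,
$$s\le\varepsilon^2,\qquad K^{-1/2}\le\varepsilon^2,\qquad \varepsilon^{d+2}K\ge\tau^{-40}.\tag{5}$$
Partition $\mathbb R^d$ into cubes of side $\varepsilon s$. A cube $Q\subset\Omega$ is *regular* if it contains $(1\pm\varepsilon)\,n\int_Qp$ points. Any other cube is regular if it contains at most $2\|p\|_\infty n(\varepsilon s)^d$ points. The sample is regular if all cubes are. By the Chernoff bound and (5), this fails with probability at most $\exp(-c\tau^{-40})$.

Write $\operatorname{dep}(x)=\operatorname{dist}(x,\partial\Omega)$.

**Lemma 1.** *A regular sample has the following properties.*

*(a) If $\operatorname{dep}(a)\ge C_0s$, for a suitable constant $C_0$, then the $K$th neighbor of $a$ is at distance $(1+O(\varepsilon))R(a)$. Moreover,*
$$\ell(a,b)=|a-b|/R(a)+O(\varepsilon)$$
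*whenever $\ell(a,b)$ or $|a-b|/R(a)$ is at most $3/2$.*

*(b) The hop distance between $a$ and $b$ lies between $c|a-b|/s$ and $C(1+|a-b|/s)$. Also,*
$$c\operatorname{dep}(a)-Cs\le\beta(a)\le C(\operatorname{dep}(a)+s).$$

*(c) If $\operatorname{dep}(a)\ge\tau^3$ and $\min\{D(a,b),|a-b|\}\le\tau^4$, then*
$$D(a,b)=p(a)^{1/d}|a-b|\,\big(1+O(\eta+|a-b|)\big)+O(\eta s).$$

**Lemma 2.** *With probability at least $1-C\tau$, the sample is regular and all linked landmarks satisfy*
$$G(z,z')=\psi(z')-\psi(z)+O(\tau^2\rho).$$

Lemma 1 is proved in Appendix A, and Lemma 2 in Appendices B–D.

*Proof of Theorem 1.* With probability at least $1-C\tau^{-6d}e^{-c/\tau}$, every point of $\Omega$ is within $\tau\rho$ of a landmark. Assume this event and that of Lemma 2. Then $z_0$ is central.

A retained landmark is reached by at most $1/(\tau\rho)$ links, so
$$\hat\psi(z)=\psi(z)-\psi(z_0)+O(\tau).$$
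By Lemma 1(c), each link in Step 5 therefore has length $\lambda|z-z'|(1+O(\tau))$, where $\lambda=p(z_0)^{1/d}$.

Consider two central landmarks $z,z''$. By Lemma 1(b) and convexity, the segment between them has depth at least $c\tau$. All landmarks within $C\rho$ of it are thus deep. Measure length by $\int p^{1/d}$. If the segment has length at least $10\rho$, cut it into pieces of length between $1.25\rho$ and $1.75\rho$, and move the division points to the nearest landmarks. If it is shorter, apply this construction twice, through a landmark at distance about $25\rho$.

This gives a path of $O(1/\rho)$ links whose Euclidean length is at most $|z-z''|+C\tau$. Taking $z=z_0$ first shows that all central landmarks, and then all landmarks on these paths, are retained. Together with the triangle inequality, this yields
$$\Delta(z,z'')=\lambda|z-z''|+O(\tau).$$

Every point of $\Omega$ is within $C\tau$ of a central landmark. Hence $|x_i-z(i)|\le C\tau$ by Lemma 1(b), which proves the density bound.

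Let $B$ be the matrix with rows $\lambda(o_j-o)^{\mathsf T}$. Then $A=BB^{\mathsf T}+O(\tau)$. The least eigenvalue of $A$ is at least $c$, because central landmarks approximate any fixed simplex in $\Omega$. Therefore
$$\hat x_i=(BB^{\mathsf T})^{-1/2}B\,\lambda(x_i-o)+O(\tau).$$
The matrix $(BB^{\mathsf T})^{-1/2}B$ is orthogonal, so $\mathcal E(\hat x)\le C\tau$. ∎

### B. Necessary Number of Neighbors

**Theorem 2.** *There is $c>0$ such that, for $1\le K\le c\log n$, every estimator based on the $K$-NN graph has $\mathcal E(\hat x)\ge c$ with probability at least $1/2-o(1)$.*

This is a consequence of the known disconnectedness of such graphs [10], [11]; a proof is included in Appendix E. By Theorems 1 and 2, the least degree that permits uniform recovery lies between $c\log n$ and $(\log n)^{40d^2}$.

## V. Conclusion

An unweighted $K$-NN graph of polylogarithmic degree determines a random point configuration and its density in every dimension $d\ge2$, and both can be estimated in polynomial time. The polynomial condition (1) is thus not a limitation of the data. The exponent of the logarithm has not been optimized, and we do not prove that $K=O(\log n)$ suffices. The case $d=1$ is not covered, since the variance bound in Appendix D uses $d\ge2$.

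## Appendix A: Local Geometry

*Proof of Lemma 1.* Let $W$ be a ball, a ball cut by a half-space, or an intersection of two balls, with radii $O(s)$. The cubes that meet the boundary of $W\cap\Omega$ have total volume $O(\varepsilon s^d)$. Hence $W$ contains
$$n\int_{W\cap\Omega}p+O(\varepsilon K)\tag{6}$$
sample points. In particular, all neighborhood radii lie in $[cs,Cs]$. Regularity also gives a vertex within $C\varepsilon s$ of every point of $\Omega$.

(a) The density varies by $O(s)$ over distance $O(s)$. So (6) gives the stated radius, and it gives
$$|N(a)\cap N(b)|/K=h(|a-b|/R(a))+O(\varepsilon),$$
where $h=0$ beyond $2$. The function $h$ is decreasing, and $h'$ is bounded away from zero on $[0,7/4]$. This proves the estimate for $\ell$.

(b) Edges have length at most $Cs$, and vertices closer than $cs$ are adjacent. Following a segment gives the bounds on the hop distance.

By (a) and (6), a vertex of depth at least $Cs$ has only $O(\varepsilon K)$ unreciprocated out-neighbors, so it is not flagged. Now let $a$ be within $C\varepsilon s$ of $\partial\Omega$. At scale $s$, the boundary is within $O(s^2)$ of a hyperplane. By (6), the neighborhood of $a$ has radius $(2^{1/d}+O(\varepsilon))R(a)$.

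Fix $b_0\in(1,2^{1/d})$. At least $cK$ out-neighbors of $a$ have depth greater than $b_0R(a)$. Their own radii are $(1+O(\varepsilon))R(a)$, so they do not point to $a$. Thus $a$ is flagged, and the bounds on $\beta$ follow.

(c) Since $\varepsilon\ll\eta$, a short edge of Euclidean length $t'$ at a vertex $w$ of depth at least $C_0s$ costs between $p(w)^{1/d}t'$ and $p(w)^{1/d}t'+2\eta s$. A path from $a$ of cost $O(\tau^4)$ therefore has Euclidean length at most a constant times its cost. So $t=|a-b|=O(\tau^4)$ under either hypothesis.

For the upper bound, divide $[a,b]$ into $\lceil20t/R(a)\rceil$ equal parts and move the division points to the nearest vertices. For the lower bound, a shortest path then stays within $C(t+s)$ of $a$, where $p=p(a)(1+O(t+s))$. ∎

## Appendix B: The Unexplored Cone

### A. Straightness of Shortest Paths

Write $u(a,b)=(b-a)/|b-a|$. For landmarks $z,z'$, put $\theta=u(z,z')$, and let $x^\perp$ be the component of $x$ orthogonal to $\theta$. Define
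$$B_v=B(v,2LR(v)),\qquad \mathcal C_v=\big\{x\in B_v:\ \langle x-v,\theta\rangle\ge2|(x-v)^\perp|+50R(v)\big\}.$$

**Lemma 3.** *If the sample is regular and $z,z'$ are linked, then $|V|\ge cn\tau^{7d-2}$. Every $v\in V$ satisfies*
$$|v-z|\le C\rho,\qquad 0.39\le\frac{|v-v^-|}{R(v)}\le0.61,\qquad |u(v^-,v)-\theta|\le C\tau^2.\tag{7}$$
*Moreover, no vertex $w$ with $D(z,w)\le D(z,v)$ lies within $7R(v)$ of $\mathcal C_v$.*

*Proof.* Let $\rho\le D(z,v)\le4\rho$. We first show that every $w$ on the shortest path from $z$ to $v$ with $D(w,v)\ge0.4s$ satisfies
$$|u(w,v)-u(z,v)|\le C\tau^{5/2}.\tag{8}$$
Short edges cost at most $s/9$. We can thus choose $w=w_0,w_1,\dots,w_J=z$ on the path with $D(w_{j+1},v)/D(w_j,v)\in[2,3]$, except that the last ratio lies in $[1,3]$. Here $J=O(\log n)$.

Put $t_j=|w_j-v|$. Since $D$ is additive along the path, Lemma 1(c) gives
$$|w_{j+1}-w_j|\le t_{j+1}-t_j+C(\eta+t_j)t_j.$$
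By the law of cosines, the angle at $v$ between $w_j$ and $w_{j+1}$ is $O(\sqrt{\eta+t_j})$. These angles sum to $O(\sqrt\eta\log n+\sqrt\rho)$, which proves (8).

The path therefore stays within $C\tau^{5/2}\rho$ of the segment $[z,v]$. Its steps have length $O(s)$, so it also passes that close to every point of the segment. It follows that every $v\in V$ has $|u(z,v)-\theta|\le C\tau^2$. With (8) and Lemma 1(c), this gives (7).

Conversely, $V$ contains every $v$ with $3\rho\le D(z,v)\le4\rho$ and $|u(z,v)-\theta|\le c\tau^2$. Regularity gives $|V|\ge cn\rho^d\tau^{2(d-1)}$.

Finally, let $w$ be within $7R(v)$ of $\mathcal C_v$, and put $\alpha=\langle w-v,\theta\rangle$. Then
$$2|(w-v)^\perp|+29R(v)\le\alpha\le3LR(v),$$
and $u(z,w)=\theta+O(\tau^2)$. Suppose that $D(z,w)\le D(z,v)$. Walk back from $w$ along its shortest path to the first $w'$ with $D(w',w)\ge p(v)^{1/d}\alpha$. By (8), applied to this path,
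$$|w'-v|\le|(w-v)^\perp|+C\tau^2\alpha+R(v)\le0.55\alpha.$$
Hence
$$D(z,v)\le D(z,w')+D(w',v)\le D(z,w)-0.4\,p(v)^{1/d}\alpha,$$
a contradiction. ∎

### B. Poisson Exploration

Condition on the positions of two landmarks $z,z'$ with $\operatorname{dep}(z)\ge2\tau^3$. Put $U=B(z,\tau^3)$ and $m_U=\int_Up\le1/2$. Compare the other points in $U$ with a Poisson process of intensity $np$ on $U$. On configurations of $k$ points, the likelihood ratio is
$$\frac{\mathbb P\{\operatorname{Poi}(n(1-m_U))=n-2-k\}}{\mathbb P\{\operatorname{Poi}(n)=n-2\}}\le C.\tag{9}$$
For events determined inside $U$, we may therefore work in the Poisson model.

Put $r=2R(z)$, and replace each $N(a)$ by $N(a)\cap B(a,r)$. On a regular sample, this changes nothing in the computation of $G(z,z')$. On any configuration, the short edges at $a$ are now determined by the points in $B(a,3r)$.

Run Dijkstra's algorithm from $z$, and let $v_1,v_2,\dots$ be the vertices in the order in which they are settled. When $v_j$ is settled, reveal the points and marks in every cube that meets $B(v_j,3r)$. Stop before settling a vertex that has $D(z,\cdot)>4\rho$ or lies outside $B(z,\tau^3/2)$.

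Let $\mathcal F_j$ be the information revealed through step $j$. Each new cube is selected using only cubes already revealed. Given $\mathcal F_j$, the unrevealed cubes therefore still carry a Poisson process of intensity $np$.

Let $A_j$ be the event that the following hold at step $j$:

- $z'$ has been settled, with $\rho\le D(z,z')\le2\rho$;
- $v_j$ belongs to $V$ and satisfies (7);
- all revealed cubes are regular, and none meets $\mathcal C_{v_j}$.

Then $A_j\in\mathcal F_j$. Indeed, a path of cost at most $\tau^2\rho$ from $z'$ uses only vertices with $D(z,\cdot)<3\rho$, so membership in $V$ is known at step $j$. If the sample is regular and $z,z'$ are linked, Lemma 3 shows that $A_j$ holds exactly when $v_j\in V$.

## Appendix C: Mean of a Virtual Ruler

Condition on $\mathcal F_j$, and assume $A_j$. Write $v=v_j$, $p_0=p(v)$ and $R_0=R(v)$. In this appendix, $\mathbb E$ denotes the conditional expectation.

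### A. Ideal Weights and Local Errors

Index the weight factors in (2) by $i\in\{0,\frac12,1,\dots,2L-\frac12\}$. The angle at $a_k$ has index $k$, and the step from $a_{k-1}$ to $a_k$ has index $k-\frac12$.

Let $w_i$ be the *ideal* factor, obtained by using $|a-b|/R_0$ in place of $\ell(a,b)$. Define an envelope $\bar w_i$ as follows:

- for a step of length $tR_0$, put $\bar w_i=K^{-1}\mathbf 1\{0.39\le t\le0.61\}$;
- for a turning angle with cosine $u$, put $\bar w_i=g_0\mathbf 1\{u\ge1-2\sigma^2\}$.

Then $w_i\le C\bar w_i$. Let $\zeta_i$ be the observed factor minus $w_i$, clipped to $[-\delta\bar w_i,\delta\bar w_i]$. With $\xi=\xi(a_{L-1},a_{L+1})$, put
$$Y^\circ=\sum_{a_1,\dots,a_{2L}}\xi\prod_i(w_i+\zeta_i),\qquad I=\sum_{a_1,\dots,a_{2L}}\xi\prod_iw_i.$$

On a regular sample, $Y^\circ=Y_v$. To see this, consider one sequence. At the first step whose length is outside $[0.39R_0,0.61R_0]$, both the observed factor and the envelope vanish. If there is no such step, Lemma 1(a) estimates all relevant distances within $O(\varepsilon)$. The clipping is then inactive, because $\varepsilon\sigma^{-2}\ll\delta$.

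Call a sequence *admissible* if all its envelopes are nonzero. Its total turning angle is $O(L\sigma)$, so every step has direction $\theta+O(\tau^2)$. Consequently,
$$|a_k-a_{k'}|\ge0.38|k-k'|R_0,\qquad B(a_k,r)\subset\mathcal C_v\quad(k\ge200).\tag{10}$$
Also, $Y^\circ$ depends only on the configuration in $B_v$.

**Lemma 4.** $\ \mathbb EY^\circ=\kappa R_0\langle\nabla\psi(v),\theta\rangle+O(\tau^2s).$

The proof uses two standard facts about Poisson processes.

*Mecke formula* [12]. If $X$ has intensity measure $\nu$, then for integrable $\Phi$,
$$\mathbb E\sum_{a_1,\dots,a_k\in X\text{ distinct}}\Phi(a,X)=\int\mathbb E\,\Phi\big(a,X\cup\{a_1,\dots,a_k\}\big)\,d\nu^{k}(a).$$

*Hellinger bound* [13]. The laws of Poisson processes with integrable intensities $\lambda,\lambda_0$ satisfy
$$H^2:=\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb P_0}\big)^2\le\min\Big\{2,\int\big(\sqrt\lambda-\sqrt{\lambda_0}\big)^2\Big\}.$$

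Let $\Lambda$ be the counting measure of the revealed points plus $np\,dx$ on the unrevealed cubes. Split a sum over sequences according to which entries are revealed points. The Mecke formula then expresses its expectation as an integral against $\Lambda^{2L}$. Inside such integrals, the points $a_k$ are always added to the configuration.

Let $\mathbb P_0$, $\mathbb E_0$ and $\Lambda_0$ be obtained by changing the intensity on $\mathcal C_v$ to the constant $np_0$. Both $\Lambda$ and $\Lambda_0$ give mass $(1+O(\varepsilon))np_0\operatorname{vol}(Q)$ to each cube $Q$ that meets $B_v$. For any measure $\nu$ with this property, and any admissible initial segment,
$$\int w_{k-1}w_{k-1/2}\,d\nu(a_k)=1+O(\delta),\qquad \int\bar w_{k-1}\bar w_{k-1/2}\,d\nu(a_k)\le C.\tag{11}$$
For $\nu=np_0\,dx$, polar coordinates show that the first integral is exactly one. In general, the cubes meeting the envelope have total mass $O(K\sigma^{d-1})$, and the first integrand oscillates by $O(\varepsilon\sigma^{-2}g_0/K)$ on each of them. This gives (11).

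### B. Cancellation at Constant Density

We first prove
$$\mathbb E_0I=0,\qquad |\mathbb E_0Y^\circ|\le n^{-2}.\tag{12}$$
Expand $\mathbb E_0Y^\circ=\sum_ST_S$ over sets $S$ of indices, where
$$T_S=\int\mathbb E_0\Big[\xi\prod_{i\in S}\zeta_i\Big]\prod_{i\notin S}w_i\ d\Lambda_0^{2L}.$$
Integrating from the last point backward with (11) gives $|T_S|\le2(C\delta)^{|S|}$.

For $1\le k\le\lfloor L/50\rfloor$, define the symmetric window
$$W_k=\{i:\ 20k\le|i-L|<20(k+1)\}.$$
A set that meets every window has at least $\lfloor L/50\rfloor$ elements. Since $L\ge\log n$, all such sets together contribute at most
$$\sum_{q\ge\lfloor L/50\rfloor}2(4CL\delta)^q\le n^{-2}.$$

For any other $S$, let $W_k$ be the first window that it misses. Form $S'$ by applying the reflection $i\mapsto2L-i$ to the elements with $|i-L|<20k$. The map $S\mapsto S'$ is an involution. We claim that $T_{S'}=-T_S$.

Put $m=20k+6$. Separate the two ideal angle factors $w_{L-m}$ and $w_{L+m}$. Divide the remaining factors into a left group ($i<L-m$), a middle group ($|i-L|<m$, together with $\xi$), and a right group ($i>L+m$).

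The variable $\zeta_i$ depends only on the configuration in the balls $B(a_q,r)$ with $|q-i|\le1$. Since $r\le2.1R_0$, (10) shows that these balls contain only those added points $a_q$ with $|q-i|\le6$. It also shows that balls whose indices differ by at least $12$ are disjoint. Because $S$ misses $W_k$, the three groups are independent. The integrand of $T_S$ is therefore
$$\Phi_{\rm left}(a_{-1},\dots,a_{L-m})\;w_{L-m}\;\Phi_{\rm mid}(a_{L-m},\dots,a_{L+m})\;w_{L+m}\;\Phi_{\rm right}(a_{L+m},\dots,a_{2L}).$$

By (10), the middle and right groups see only the cone, where the intensity is constant. We may thus compute $\Phi_{\rm mid}$ and $\Phi_{\rm right}$ with a homogeneous process on $\mathbb R^d$, which makes them invariant under isometries. We may also integrate their variables against $np_0\,dx$. The factorization remains valid for inadmissible sequences, since both sides then vanish.

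Integrate $\Phi_{\rm right}$ over $a_{L+m+2},\dots,a_{2L}$. The result depends only on $|a_{L+m+1}-a_{L+m}|$. The factor $w_{L+m}$ has spherical mean one, so integrating over $a_{L+m+1}$ leaves a constant that does not depend on the earlier points.

In the same way, $w_{L-m}\Phi_{\rm mid}$ integrates to the constant
$$\int\Phi_{\rm mid}(0,a_{L-m+1},\dots,a_{L+m})\prod_{q=L-m+1}^{L+m}np_0\,da_q.$$
This is an integral over $2m$ increments, and reversing the order of the points preserves its measure. Reversal reflects the indices of the factors and changes the sign of $\xi$. The left and right groups are the same for $S$ and $S'$, so $T_{S'}=-T_S$.

All these terms therefore cancel. In particular, $\mathbb E_0I=T_\varnothing=0$, and (12) follows.

### C. Effect of the Local Errors

We next prove
$$\mathbb E(Y^\circ-I)=O(\tau^2s).\tag{13}$$
Fix an admissible sequence, and put $t=|a_{L+1}-a_{L-1}|/R_0$. Consider the two open balls of radius $tR_0$ about $a_{L-1}$ and $a_{L+1}$. Each contains at most four added points besides its center. Under either law, its Poisson count has mean $Kt^d(1+O(Ls))$.

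The event $\xi\ne0$ requires exactly one of the two balls to contain fewer than $K$ points other than its center. By the Chernoff bound, its probability under either law is at most $b(t)^2$, where
$$b(t)=\begin{cases}1,&|t-1|\le C(Ls+1/K),\\ 2e^{-cK(t-1)^2},&\text{otherwise.}\end{cases}$$
Put $b_*=K^{-1/2}+Ls$, so that $\int b(t)\,dt\le Cb_*$.

Let $J=\xi\big(\prod_i(w_i+\zeta_i)-\prod_iw_i\big)$. Then $|J|\le|\xi|\,\overline W$, where
$$\overline W=\sum_i\delta\bar w_i\prod_{i'\ne i}(w_{i'}+\delta\bar w_{i'})$$
is deterministic. The Cauchy–Schwarz inequality gives
$$|\mathbb EJ-\mathbb E_0J|\le H\Big(\sqrt{\mathbb EJ^2}+\sqrt{\mathbb E_0J^2}\Big)\le2H\,b(t)\,\overline W.$$
The two intensities differ by $O(nLs)$ on a set of volume $O((Ls)^d)$. Hence
$$H\le\min\{2,\ C\sqrt K\,sL^{d/2+1}\}.$$

The derivative of $t$ with respect to $|a_{L+1}-a_L|/R_0$ is $1+O(\sigma^2)$. Integrating over $a_{L+1}$ in polar coordinates, and using (11) for the other points, gives
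$$\int b(t)\,\overline W\,d\Lambda_0^{2L}\le CL\delta b_*,\qquad \int b(t)\prod_iw_i\,d\Lambda_0^{2L}\le Cb_*.\tag{14}$$
Finally, $d\Lambda^{2L}/d\Lambda_0^{2L}=1+O(L^2s)$. Therefore
$$|\mathbb E(Y^\circ-I)-\mathbb E_0(Y^\circ-I)|\le CL\delta b_*(H+L^2s)\le C\delta L^{d/2+2}s\le\tau^2s.$$
Together with (12), this proves (13).

### D. The Ideal Signal

It remains to compute $\mathbb EI$. By (14), replacing $\Lambda$ with $\Lambda_0$ in its Mecke integral costs $O(L^2sb_*)=O(\tau^2s)$.

The measure $\prod_iw_i\,d\Lambda_0^{2L}$ has mass $1+O(L\delta)$. Write $\overline{\mathbb E}$ for the expectation under its normalization. By (10), the steps after $a_{200}$ then have independent normalized lengths with density $f$, independent of their directions.

Let $Ke^{y_1}$ and $Ke^{y_2}$ be the Poisson means of the two balls above under the true intensity. Let $m_1,m_2\le4$ count their added points other than the centers. Put
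$$y=d\log t,\qquad q_m(y)=\mathbb P\{\operatorname{Poi}(Ke^y)<K-m\}.$$
Then $y_1,y_2=y+O(Ls)$, and
$$\mathbb E\xi=q_{m_1}(y_1)-q_{m_2}(y_2),\qquad \mathbb E_0\xi=q_{m_1}(y)-q_{m_2}(y).$$
By (12), the second expression has $\overline{\mathbb E}$-mean zero, so we may subtract it from the first.

The function $q_0-q_m$ is a sum of $m$ unimodal functions of height $O(K^{-1/2})$. Its total variation is thus $O(K^{-1/2})$. Every function $\phi$ of bounded variation satisfies
$$\int\sup_{|u|\le a}|\phi(y+u)-\phi(y)|\,dy\le2a\operatorname{TV}(\phi).$$
Apply this for each $m\le4$, with $a=CLs$. Since $y$ has a bounded density,
$$\overline{\mathbb E}\,\mathbb E\xi=\overline{\mathbb E}\big[q_0(y_1)-q_0(y_2)\big]+O(LsK^{-1/2}).\tag{15}$$

We have $q_0(y)=\mathbb P\{Z>y\}$, where $Ke^Z$ is an independent Gamma variable of shape $K$ and unit scale. Moreover, $\mathbb P\{|Z|>\varepsilon\}\le n^{-2}$.

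The two balls are translates of each other, and $\nabla\psi$ is Lipschitz. Hence
$$y_2-y_1=\langle\nabla\psi(v),a_{L+1}-a_{L-1}\rangle+O(Ls^2)=O(s).$$
Put $u_0=R_0\langle\nabla\psi(v),\theta\rangle$. If $|y_1|\le2\varepsilon$, then $t=1+O(\varepsilon)$, so $y_2-y_1=u_0+O(\tau^2s)$.

On the event $|Z|\le\varepsilon$, the quantity $\mathbf 1\{y_1<Z\}-\mathbf 1\{y_2<Z\}$ therefore lies between the two values of
$$\mathbf 1\{y_1<Z\}-\mathbf 1\{y_1+u<Z\},\qquad u=u_0\pm C\tau^2s.\tag{16}$$
When $|y_1|>2\varepsilon$, all three quantities vanish.

To find the density of $y_1$, condition on $a_{L-1}$ and on the turning angle at $a_L$. Let $t_1,t_2$ be the normalized lengths of the two steps at $a_L$. Then
$$t=t_1+t_2+O(\sigma^2),\qquad \partial t/\partial t_2=1+O(\sigma^2).$$
Also, $y_1=d\log t+O(Ls)$ is a function of $t$ with derivative $d/t+O(s)$. Since $f$ is Lipschitz, the density of $y_1$ on $[-3\varepsilon,3\varepsilon]$ is
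$$\frac1d\int f(t_1)f(1-t_1)\,dt_1+O(\tau^2)=\kappa+O(\tau^2).$$

Given any $|Z|\le\varepsilon$, expression (16) thus has mean $(\kappa+O(\tau^2))u$. By (15), $\mathbb EI=\kappa u_0+O(\tau^2s)$. Combining this with (13) proves Lemma 4. ∎

## Appendix D: Averaging the Rulers

*Proof of Lemma 2.* Work in the exploration of Appendix B. On $A_j$, let $Y_j^*$ equal $Y^\circ$ if all cubes meeting $B_{v_j}$ are regular, and zero otherwise.

When these cubes are regular, $\xi\ne0$ forces $|t-1|\le C\varepsilon$. Given $a_{L-1}$ and $a_L$, this leaves $O(\varepsilon K\sigma^{d-1})$ admissible choices of $a_{L+1}$, each of weight $O(g_0/K)$. Applying (11) to the counting measure for the other steps gives
$$|Y_j^*|\le C\varepsilon.$$

Given $\mathcal F_j$, the probability that one of these cubes is irregular is at most $\exp(-c\tau^{-40})$. Also, $|Y^\circ|$ is at most the $2L$th power of the number of points in $B_{v_j}$. Its conditional second moment is thus at most $(Cn)^{4L}\le\exp(C\tau^{-2})$. The Cauchy–Schwarz inequality, Lemma 4 and (7) now give, on $A_j$,
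$$\mathbb E[Y_j^*\mid\mathcal F_j]=\kappa R(z)\langle\nabla\psi(z),\theta\rangle+O(\tau^2s).\tag{17}$$

Define
$$M_j=\mathbf 1_{A_j}\big(Y_j^*-\mathbb E[Y_j^*\mid\mathcal F_j]\big),\qquad M=\sum_jM_j.$$
Let $i<j$. The event $|v_i-v_j|>CLs$ belongs to $\mathcal F_j$. On this event, and given $\mathcal F_j$, the variables $M_i$ and $M_j$ depend on disjoint sets of cubes. They are thus conditionally independent, and $M_j$ has conditional mean zero.

Only pairs of points within distance $CLs$ therefore contribute to $\mathbb EM^2$, and
$$\mathbb EM^2\le C\varepsilon^2n^2(Ls)^d.$$
By Chebyshev's inequality and $d\ge2$,
$$\mathbb P\{|M|>ns\tau^{7d}\}\le C\varepsilon^2L^ds^{d-2}\tau^{-14d}\le C\tau^{15d}.$$
This event is determined inside $U$, so (9) transfers the bound to the original sample. There are $O(\tau^{-12d-2})$ pairs of landmarks. The total failure probability is $O(\tau^{3d-2})=O(\tau)$.

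Suppose that none of these failures occurs and that the sample is regular. Let $z,z'$ be linked. Then $\operatorname{dep}(z)\ge2\tau^3$ by Lemma 1(b), the events $A_j$ select exactly $V$, and $Y_j^*=Y_{v_j}$. Since $|V|\ge cn\tau^{7d-2}$, (17) gives
$$\frac1{|V|}\sum_{v\in V}Y_v=\kappa s\,p(z)^{-1/d}\langle\nabla\psi(z),\theta\rangle+O(\tau^2s).$$
Substituting this and Lemma 1(c) into (3) yields
$$G(z,z')=\langle\nabla\psi(z),z'-z\rangle+O(\tau^2\rho)=\psi(z')-\psi(z)+O(\tau^2\rho).\qquad∎$$

## Appendix E: Isolated Components

*Proof of Theorem 2.* Consider a Poisson process of intensity $np$ and a ball of radius $5s$ inside $\Omega$. Partition the shell between radii $4s$ and $5s$ into $O(1)$ cells, each of diameter less than $s$ and volume at least $cs^d$. With probability at least $e^{-CK}$,

- the concentric ball of radius $s$ contains exactly $K+1$ points;
- the shell between radii $s$ and $4s$ is empty;
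- every cell contains at least $K+1$ points.

The $K+1$ inner points then point only to each other. A point at radius $t\ge4s$ has $K$ other points within distance $t-3s$, so it points to none of them. They form an isolated clique.

Fix four sufficiently small balls $B_0,\dots,B_3$ in $\Omega$ with equally spaced collinear centers. Each contains $cn/K$ disjoint balls of radius $5s$. Conditioning on a total of $n$ points increases probabilities by a factor $O(\sqrt n)$. Thus, for $K\le c\log n$, each $B_k$ contains an isolated clique with probability $1-o(1)$.

On this event, take the lexicographically first isolated cliques in $B_2$ and in $B_3$, and exchange their positions in lexicographic order. This is a measure-preserving involution that leaves the labeled graph unchanged.

Take labels $i_0,i_1$ with points in $B_0,B_1$, and a label $i$ in the chosen clique of $B_2$. The ratio $|x_i-x_{i_0}|/|x_{i_1}-x_{i_0}|$ is close to $2$ before the exchange and close to $3$ after it. This ratio is invariant under similarities, so one output cannot have error below a small constant for both configurations. ∎
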